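\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}

\newenvironment{proof}
{\noindent{\bf Proof:}}
{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Minimal-time trajectories of a linear control system on the cylinder: a proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ayala, Da Silva and Torreblanca used the Pontryagin maximum principle to describe the minimal-time trajectories of the system $\dot x=u$, $\dot y=\rme^x-1$, $|u|\leq\rho$, on the cylinder $\R\times\R/\Z$. We prove their theorem with one-variable calculus alone. A single two-sided inequality shows that optimal trajectories exist, identifies all of them, and gives the minimal time. Two constants in the arXiv statement of the theorem need correction. We prove the corrected statement and show by examples that both changes are necessary.
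\end{abstract}

\section{Introduction}

A minimal-time problem is usually solved in three stages. One shows that an optimal trajectory exists, obtains a list of candidates from the Pontryagin maximum principle, and compares the candidates; see \cite{AS}. When there is a sharp bound on where the system can be at a given time, the three stages can be carried out at once.

This note does so for a linear control system on a homogeneous space. Linear control systems on Lie groups were introduced in \cite{Markus,AT}, and their role on homogeneous spaces is explained by the equivalence theorem of Jouan \cite{Jouan}. The case of the two-dimensional solvable group is studied in \cite{ADT22}. One of its homogeneous spaces is the cylinder $\CC_H=\R\times\R/\Z$, which carries the system $\dot x=u$, $\dot y=\rme^x-1$, $|u|\leq\rho$.

For this system, Ayala, Da Silva and Torreblanca \cite[Theorem 4.3]{ADT} show that any two points are joined in minimal time by a control with values $\pm\rho$ and at most one switch. They express the minimal time through the inverses of two explicit functions $f$ and $g$. Their argument starts from controllability, assumes that an optimal trajectory exists, and bounds its number of switches by the maximum principle. It then reduces the endpoint conditions to points of a common fiber, and decides which of two functions is the first to take an integer value. The problem on the cylinder is also treated in the journal article \cite{OM}, whose full text we have not consulted. All numbering and all comments on formulas below refer to the arXiv version \cite{ADT}.

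Our proof fixes the duration and the endpoints of $x$, and considers all controls together. The function $x$ lies between two piecewise linear functions. Since $\rme^x-1$ is increasing, the final value of $y$, measured from the target and lifted to $\R$, lies in an explicit interval. Apart from a trivial case, this interval starts as a point of $(0,1)$. It contains no integer until one of its ends touches $0$ or $1$, and the moment at which this happens is the minimal time. The argument needs no maximum principle, no controllability or existence theorem, and no reduction to a common fiber. It applies to all measurable controls.

The two candidate trajectories and, up to constants, the functions $F,G,f,g$ below come from \cite{ADT}, although no result of that paper is used. The pointwise comparison is also a known device. The two piecewise linear functions are the extremal Lipschitz extensions of McShane \cite{McShane} and Whitney \cite{Whitney}, for data at two points. LaValle, Sakcak and LaValle \cite[proof of Proposition 2]{LSL} bound the velocity of a double integrator in the same way, to decide whether a transfer of prescribed duration is possible. Our contribution is the observation that on the cylinder this comparison gives the whole theorem.

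The statement we prove differs from the one printed in \cite{ADT} by a term in the definition of the parameter $a$, a constant in the function $g$, and a misprint in the last item. The printed statement is false without these corrections; see Remark \ref{corrections}. No hypothesis is added.

Section 2 introduces the system and the notation. Section 3 proves the comparison inequality. In Section 4 we deduce the theorem and exhibit two points joined by exactly two optimal trajectories.

\section{Preliminaries}

\subsection{The linear control system on the cylinder}

Let $S$ be $\R^2$ with the product $(z_1,w_1)*(z_2,w_2)=(z_1+z_2,w_1+\rme^{z_1}w_2)$, and let $H=\{0\}\times\Z$. The linear vector field $(0,\rme^z-1)$ and the left-invariant vector field $(1,0)$ descend to $\CC_H=H\backslash S=\R\times\R/\Z$. For a fixed $\rho>0$ they define the system
\begin{equation}
\dot x=u,\qquad \dot{[y]}=\rme^x-1,\qquad u\in[-\rho,\rho].
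\tag{$\Sigma_{\CC_H}$}
\end{equation}
A control is any measurable function ${\bf u}$ with values in $[-\rho,\rho]$. The optimal controls will turn out to be piecewise constant, so the results hold equally for that smaller class, which is the one used in \cite{ADT}. The trajectory starting at $P_0=(x_0,[y_0])$ is
$$\phi(T,P_0,{\bf u})=\left(x(T),\Big[y_0+\int_0^T(\rme^{x(s)}-1)\,ds\Big]\right),\qquad x(s)=x_0+\int_0^s{\bf u}(r)\,dr.$$
We call the function $x$ the {\it profile} of the trajectory. It is $\rho$-Lipschitz and, together with $P_0$, it determines the trajectory.

\subsection{The endpoint condition}

Fix $P_0=(x_0,[y_0])$ and $P_1=(x_1,[y_1])$ with $x_0\leq x_1$. The opposite case is covered by Remark \ref{reverse}. Put $\tau=(x_1-x_0)/\rho$ and choose the representative $y_1$ so that
\begin{equation}\label{a}
2a:=y_0-y_1+\frac{\rme^{x_1}-\rme^{x_0}}{\rho}-\tau\in[0,1).
\end{equation}
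Since $|\dot x|\leq\rho$, a trajectory from $P_0$ to the fiber $\T_{x_1}=\{x_1\}\times\R/\Z$ lasts at least $\tau$. We write its duration as $T=\tau+2t$ with $t\geq0$. It ends at $P_1$ if and only if the number
$$E(x):=y_0-y_1+\int_0^T(\rme^{x(s)}-1)\,ds$$
is an integer.

\section{Trajectories of given duration on $\CC_H$}

For each $t\geq0$, consider two trajectories of duration $\tau+2t$ from $P_0$ to $\T_{x_1}$:
\begin{itemize}
\item $\gamma_t^-$ uses the control $-\rho$ for time $t$, and then $\rho$ for time $\tau+t$;
\item $\gamma_t^+$ uses the control $\rho$ for time $\tau+t$, and then $-\rho$ for time $t$.
\end{itemize}
The next lemma says that they minimize and maximize $E$, with values
$$F(t)=2a+\frac{2\rme^{x_0}}{\rho}(1-\rme^{-\rho t})-2t
\quad\mbox{ and }\quad
G(t)=2a+\frac{2\rme^{x_1}}{\rho}(\rme^{\rho t}-1)-2t.$$

\begin{lemma}\label{comparison}
Let $\gamma$ be a trajectory from $P_0$ to $\T_{x_1}$, with duration $T=\tau+2t$ and profile $x$. Then
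$$F(t)\leq E(x)\leq G(t).$$
Equality holds on the left if and only if $\gamma=\gamma_t^-$, and on the right if and only if $\gamma=\gamma_t^+$.
\end{lemma}

\begin{proof}
The profile is $\rho$-Lipschitz, with $x(0)=x_0$ and $x(T)=x_1$. Hence, for $s\in[0,T]$,
$$\max\{x_0-\rho s,\;x_1-\rho(T-s)\}\;\leq\;x(s)\;\leq\;\min\{x_0+\rho s,\;x_1+\rho(T-s)\}.$$
The two bounds are the profiles $x^-$ of $\gamma_t^-$ and $x^+$ of $\gamma_t^+$. The exponential is strictly increasing and profiles are continuous, so $E(x^-)\leq E(x)\leq E(x^+)$, and each equality holds exactly when the corresponding profiles coincide.

It remains to compute $E(x^\pm)$. Both profiles contain a passage from $x_0$ to $x_1$ at speed $\rho$, which contributes $(\rme^{x_1}-\rme^{x_0})/\rho-\tau$ to the integral. The rest of $x^-$ is a round trip from $x_0$ to $x_0-\rho t$, and the rest of $x^+$ is a round trip from $x_1$ to $x_1+\rho t$. By (\ref{a}),
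\begin{align*}
E(x^-)&=2a+2\int_0^t(\rme^{x_0-\rho s}-1)\,ds=F(t),\\
E(x^+)&=2a+2\int_0^t(\rme^{x_1+\rho s}-1)\,ds=G(t).
\end{align*}
\end{proof}

\section{The main results}

\subsection{The exit from $(0,1)$}

Suppose that $a\neq0$, so that $F(0)=G(0)=2a\in(0,1)$. To find when $F$ reaches $0$ and when $G$ reaches $1$, define for $t>0$
\begin{equation}\label{fg}
f(t)=\rho\,\frac{t-a}{1-\rme^{-\rho t}}
\qquad\mbox{ and }\qquad
g(t)=\rho\,\frac{\frac12+t-a}{\rme^{\rho t}-1}.
\end{equation}

\begin{lemma}\label{signs}
Let $a\neq 0$. Then $f:(a,+\infty)\to(0,+\infty)$ is an increasing bijection and $g:(0,+\infty)\to(0,+\infty)$ is a decreasing bijection. Put
$$t_-=f^{-1}(\rme^{x_0})\qquad\mbox{ and }\qquad t_+=g^{-1}(\rme^{x_1}).$$
For every $t\geq0$,
$$\operatorname{sgn}F(t)=\operatorname{sgn}(t_--t)
\qquad\mbox{ and }\qquad
\operatorname{sgn}(1-G(t))=\operatorname{sgn}(t_+-t).$$
\end{lemma}

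\begin{proof}
For $t>0$, the derivatives $f'(t)$ and $-g'(t)$ are positive multiples of
$$(\rme^{\rho t}-1-\rho t)+\rho a
\qquad\mbox{ and }\qquad
(\rme^{-\rho t}-1+\rho t)+\rho\left(\tfrac12-a\right),$$
respectively. Both are positive, because $\rme^z\geq1+z$ and $0<a<\frac12$. The bijections follow from $f(a)=g(+\infty)=0$ and $f(+\infty)=g(0^+)=+\infty$. The signs are clear at $t=0$, and for $t>0$ they are read from
$$F(t)=\frac2\rho(1-\rme^{-\rho t})\big(\rme^{x_0}-f(t)\big),\qquad
1-G(t)=\frac2\rho(\rme^{\rho t}-1)\big(g(t)-\rme^{x_1}\big).$$
\end{proof}

\subsection{The optimal trajectories and their duration}

The following is \cite[Theorem 4.3]{ADT}, with the corrections listed in Remark \ref{corrections}.

\begin{theorem}\label{main}
Let $P_0=(x_0,[y_0])$ and $P_1=(x_1,[y_1])$ be points of $\CC_H$ with $x_0\leq x_1$. Let $\tau=(x_1-x_0)/\rho$ and let $a$ be given by (\ref{a}). When $a\neq0$, let $t_-=f^{-1}(\rme^{x_0})$ and $t_+=g^{-1}(\rme^{x_1})$, with $f,g$ given by (\ref{fg}). The minimal-time trajectories of $\Sigma_{\CC_H}$ from $P_0$ to $P_1$ are as follows.
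\begin{enumerate}
\item If $a=0$, there is exactly one, given by the constant control $\rho$. The minimal time is $\tau$.
\item If $a\neq0$ and $t_+<t_-$, there is exactly one, namely $\gamma^+_{t_+}$. The minimal time is $\tau+2g^{-1}(\rme^{x_1})$.
\item If $a\neq0$ and $t_+>t_-$, there is exactly one, namely $\gamma^-_{t_-}$. The minimal time is $\tau+2f^{-1}(\rme^{x_0})$.
\item If $a\neq0$ and $t_+=t_-$, there are exactly two, namely $\gamma^+_{t_+}$ and $\gamma^-_{t_-}$. The minimal time is $\tau+2g^{-1}(\rme^{x_1})=\tau+2f^{-1}(\rme^{x_0})$.
\end{enumerate}
\end{theorem}

\begin{proof}
No trajectory from $P_0$ reaches $\T_{x_1}$ before time $\tau$. The only one that does so at time $\tau$ has constant control $\rho$, and for it $E=2a$. This proves item 1.

Let $a\neq0$. Take any trajectory $\gamma$ from $P_0$ to $\T_{x_1}$, with profile $x$ and duration $\tau+2t$, where $0\leq t\leq\min\{t_-,t_+\}$. By Lemmas \ref{comparison} and \ref{signs},
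$$0\leq F(t)\leq E(x)\leq G(t)\leq1.$$
Thus $E(x)$ is an integer if and only if $E(x)=F(t)=0$ or $E(x)=G(t)=1$. By the equality cases of the two lemmas, $\gamma$ ends at $P_1$ if and only if
$$\big(t=t_-\ \mbox{ and }\ \gamma=\gamma^-_{t_-}\big)
\qquad\mbox{ or }\qquad
\big(t=t_+\ \mbox{ and }\ \gamma=\gamma^+_{t_+}\big).$$
So $P_1$ cannot be reached before time $\tau+2\min\{t_-,t_+\}$, and at that time it is reached by exactly the trajectories listed in items 2--4. The two trajectories in item 4 are distinct, since they start with opposite controls.
\end{proof}

We also recover \cite[Corollary 4.4]{ADT}, with an explicit pair of points.

\begin{corollary}
For every $\rho>0$, some pair of points of $\CC_H$ is joined by exactly two minimal-time trajectories of $\Sigma_{\CC_H}$.
\end{corollary}

\begin{proof}
Choose $t>0$ with $\cosh(\rho t)=1+\rho/4$. The positive numbers
$$b=\frac2\rho(\rme^{-\rho t}-1+\rho t)\qquad\mbox{ and }\qquad c=\frac2\rho(\rme^{\rho t}-1-\rho t)$$
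have sum $1$. For $P_0=(0,[b])$ and $P_1=(0,[0])$ we have $2a=b\in(0,1)$, $F(t)=b-b=0$ and $G(t)=b+c=1$. Hence $t_-=t=t_+$, and item 4 applies.
\end{proof}

\begin{remark}\label{reverse}
The case $x_0>x_1$ follows from Theorem \ref{main}. Replacing ${\bf u}(s)$ by $-{\bf u}(T-s)$ and the profile $x(s)$ by $x(T-s)$ preserves both $T$ and $\int_0^T(\rme^{x(s)}-1)\,ds$. This gives a duration-preserving bijection between the trajectories from $(x_0,[y_0])$ to $(x_1,[y_1])$ and those from $(x_1,[y_0])$ to $(x_0,[y_1])$.
\end{remark}

\begin{remark}\label{corrections}
Theorem \ref{main} differs from the statement printed in \cite[Section 4.2]{ADT} in three places.
\begin{itemize}
\item[\bf (A)] There, $2a$ is defined with $\rme^{x_0+\rho\tau}/\rho=\rme^{x_1}/\rho$ in place of $(\rme^{x_1}-\rme^{x_0})/\rho$. Our formula (\ref{a}) agrees with \cite[Remark 3.3]{ADT}.

To see that the change is needed, take $\rho=2$, $P_0=(0,[0])$ and $P_1=\phi(1,P_0,\rho)$. The minimal time is $\tau=1$. The printed definition gives $2a=\frac12$, and so predicts a time greater than $1$.

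\item[\bf (B)] There, $g$ is replaced by the decreasing function $\tilde g(t)=\rho(1+t-a)/(\rme^{\rho t}-1)$. The discrepancy arises because $F$ and $G$ are divided by $2$ in \cite[Section 4.1]{ADT}, while their target remains $\Z$ instead of becoming $\frac12\Z$.

To see that the change is needed, take $\rho=1$, $P_0=(0,[\frac12])$ and $P_1=(0,[0])$. Both definitions of $a$ give $a=\frac14$, and
$$f(\ln2)=2\ln2-\tfrac12<1,\qquad g(\ln2)=\ln2+\tfrac14<1,$$
while $\tilde g(\ln2)=\ln2+\frac34>1$. Hence $g^{-1}(1)<\ln2<\min\{f^{-1}(1),\tilde g^{-1}(1)\}$. The minimal time is less than $2\ln2$, whereas the printed formula gives more than $2\ln2$.

\item[\bf (C)] In item 4 of the printed statement, some arguments of $f^{-1}$ and $g^{-1}$ appear as $x_0,x_1$. They should be $\rme^{x_0},\rme^{x_1}$, as in items 2 and 3.
\end{itemize}
\end{remark}

\end{document}
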